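\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[algoruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\evgd}{\varepsilon_{\mathrm{vgd}}}
\newcommand{\ip}[2]{\langle #1,\, #2 \rangle}

\title{Decision-Aware Actor-Critic with Sharp Step-Sizes\\ and Best-in-Class Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decision-aware actor-critic (Vaswani et al., 2023) trains an actor and a critic on one lower bound for the return. Its convergence theorem assumes a convexity property of the return, and controls only the length of an inexact mirror ascent step. We show that for the direct representation this assumption can fail at every step-size, and we replace it with an inequality that holds in every MDP: the linearization error of the return is at most $4H^2$ times the \emph{on-policy average} squared Hellinger distance, where $H = 1/(1-\gamma)$. We also determine the largest valid step-size up to a universal constant. It is $\Theta((1-\gamma)/\sqrt{\gamma})$, whatever the number of actions. For convex policy classes we then bound the true first-order optimality gap, for an arbitrary critic. Under variational gradient dominance, the algorithm with $\eps$-greedy exploration approaches the best policy in the class at rate $\tilde O(T^{-1/2})$, where the best known rate was $T^{-2/7}$. Adding a log-barrier to the critic's target gives $\tilde O(1/T)$, where the best known rate for policy mirror descent in this setting was $T^{-2/3}$. The error terms do not grow with $T$. A bandit example shows that the dependence of the barrier method's stationarity bound on the critic loss is optimal up to logarithms.
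\end{abstract}

\section{Introduction}
\label{sec:intro}

Many policy gradient methods in reinforcement learning (RL) improve a policy by maximizing a surrogate. The surrogate is a linear model of the return, minus a divergence averaged over the states that the current policy visits. In actor-critic (AC) methods the linear model comes from a learned critic. Vaswani, Kazemi, Babanezhad and Le Roux~\cite{vaswani2023}, building on~\cite{vaswani2022}, derived the objectives of both components from a single lower bound on the return. Their convergence theorem~\cite[Prop.~3]{vaswani2023} states that the average Bregman length of a mirror ascent step is $O(1/T)$, up to the decision-aware critic loss and the actor's optimization error.

This theorem leaves three issues open. First, it assumes that the return becomes convex once a multiple of the occupancy-weighted mirror map is added. Second, the step-size proposed for the direct representation, $(1-\gamma)^3/(2\gamma|\cA|)$, is very small for long horizons or large action sets. Third, a short step does not certify a good policy, since entropic steps are short near every deterministic policy.

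Global guarantees for policy mirror descent (PMD) are available for tabular policies~\cite{xiao2022}, for classes that are approximately closed under the update~\cite{alfano2023}, and for softmax-linear policies in contextual bandits~\cite{huang2026}. For general classes without closure, the strongest results we know are due to Sherman, Koren and Mansour~\cite{sherman2025a,sherman2025b}. For convex classes that satisfy variational gradient dominance, they obtain the rate $T^{-2/7}$ with the entropy mirror map and $T^{-2/3}$ with the Euclidean one. Their smoothness constant blows up as action probabilities become small, and their error terms grow with $T$. Our contributions are as follows.

\textbf{Smoothness in Hellinger distance}: In Section~\ref{sec:smooth}, we bound the linearization error of the return by the on-policy average squared Hellinger distance (Proposition~\ref{prop:hellinger}). The constant depends only on $\gamma$ and is optimal within a factor of $7$ for every $\gamma$. We also show that the convexity assumption of~\cite{vaswani2023} can fail at every step-size (Proposition~\ref{prop:sharp}).

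\textbf{Joint objective without the convexity assumption}: In Section~\ref{sec:ac}, we prove the decision-aware lower bound for step-sizes of order $1-\gamma$, and extend it to a return with a log-barrier. For the direct representation, the conclusion of~\cite[Prop.~3]{vaswani2023} follows for any policy class, with a step-size that is larger by a factor of order $|\cA|H^2$ when $\gamma \geq 1/2$ (Proposition~\ref{prop:step}).

\textbf{Theoretical guarantees}: Our main results, in Section~\ref{sec:theory}, concern convex policy classes and cover both the direct and the softmax representation. Proposition~\ref{prop:stationary} bounds the first-order optimality gap of the true return. Proposition~\ref{prop:global} bounds the sub-optimality of the last iterate under gradient dominance. The critic enters only through its decision-aware loss and need not be bounded.

\textbf{Instantiating the bounds}: In Section~\ref{sec:inst}, we obtain the best-in-class rates $\tilde O(T^{-1/2})$ without the barrier and $\tilde O(1/T)$ with it. We also prove a lower bound on the effect of the critic loss (Proposition~\ref{prop:bandit}).

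\section{Problem Formulation}
\label{sec:problem}

We work in a Markov decision process (MDP) with finite state and action sets $\cS$ and $\cA$, transition kernel $P$, rewards $r \in [0,1]$, initial distribution $\rho$ and discount $\gamma \in (0,1)$. Let $H := 1/(1-\gamma)$. A policy $\pi$ has value functions $V^\pi$ and $Q^\pi$, return $J(\pi) := \E_\rho V^\pi$ and occupancy $d^\pi(s) := (1-\gamma)\sum_{i \geq 0}\gamma^i \Pr(s_i = s)$. Inside an expectation over states, inner products and divergences are taken over actions at the sampled state. The policy gradient theorem~\cite{sutton1999} then reads\footnote{The factor $H$ is absent in~\cite{vaswani2023}. This corresponds to the unnormalized occupancy $Hd^\pi$ used in~\cite{vaswani2022}, and we read the statements of~\cite{vaswani2023} in that convention.}
\[
\ip{\nabla J(\pi')}{\pi - \pi'} = H\, \E_{d^{\pi'}} \ip{Q^{\pi'}}{\pi - \pi'} .
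\]
The squared Hellinger distance is $h^2(p,p') := \sum_a (\sqrt{p_a} - \sqrt{p'_a})^2$. It is at most the KL divergence in either order.

\textbf{Policy class and optimality measures:} The parameterization determines a compact set $\Pi$ of policies, and $J^* := \max_{\Pi} J$. For convex $\Pi$, the first-order (Frank--Wolfe) gap of $\sigma \in \Pi$ is
\[
G(\sigma) := \max_{\tilde\sigma \in \Pi} \ip{\nabla J(\sigma)}{\tilde\sigma - \sigma} \in [0, H^2].
\]
It vanishes exactly at the stationary points of $J$ on $\Pi$. Following~\cite{bhandari2024,sherman2025a}, $\Pi$ satisfies \emph{variational gradient dominance} (VGD) with parameters $\nu \geq 1$ and $\evgd \geq 0$ if
\[
J^* - J(\sigma) \leq \nu\, G(\sigma) + \evgd \quad \text{for all } \sigma \in \Pi .
\]
This condition does not require $\Pi$ to contain an optimal policy of the MDP.

\section{Methodology}
\label{sec:method}

Section~\ref{sec:smooth} gives the smoothness inequality. Section~\ref{sec:ac} turns it into a joint lower bound for the actor and the critic.

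\subsection{Smoothness of the return in Hellinger distance}
\label{sec:smooth}

Define the linearization error $R(\pi,\pi') := J(\pi) - J(\pi') - \ip{\nabla J(\pi')}{\pi - \pi'}$. The results of this section are proved in Appendix~\ref{app:method}.

\begin{proposition}
\label{prop:hellinger}
Let $\beta := H \min\{4,\, 7\sqrt{\gamma}\}$. For every MDP and all policies $\pi, \pi'$,
\[
|R(\pi,\pi')| \leq H \beta \; \E_{d^{\pi'}}\, h^2(\pi,\pi') .
\]
\end{proposition}

The right-hand side involves only states visited by $\pi'$, and the two policies may have different supports. In comparison, the quadratic bounds of~\cite{schulman2015,li2025} involve a maximum over states, and the bound of~\cite[Lemma~1]{sherman2025a} has the factor $H^3/\sqrt{\min_{s,a}\pi'(a|s)}$. Bounds with an average divergence appear in~\cite{li2022}, for $\KL(\pi\|\pi')$ with a constant of higher order in $H$, and in~\cite{hu2026}, for total variation and $\KL(\pi'\|\pi)$.

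The closest result is the softmax bound of~\cite[Prop.~3]{vaswani2022}. It implies an $O(H^2)$ bound in terms of $\KL(\pi'\|\pi)$, but that divergence cannot be bounded by the penalty $\KL(\pi\|\pi')$ of the direct representation. Our proof uses the potential $V^{\pi'}\log(V^\pi/V^{\pi'})$, a dynamic programming form of the Jensen argument behind such logarithmic bounds~\cite{dayan1997}. The additional step is to shift the rewards so that the ratio of values stays in $[1/4,4]$, which lets the Hellinger distance replace the KL divergence. The result is similar in spirit to Hellinger chain rules~\cite{jayram2009}, which we do not use.

\begin{proposition}
\label{prop:sharp}
For every $\gamma \in (0,1)$ there is an MDP with five states and two actions in which the following hold.
\begin{enumerate}
\item[(a)] Proposition~\ref{prop:hellinger} fails for every $\beta < \sqrt{\gamma} H$. If $R(\pi,\pi') \geq -\frac{H}{\eta}\,\E_{d^{\pi'}}\KL(\pi\|\pi')$ for all $\pi,\pi'$, then $\eta \leq 2/(\sqrt{\gamma}H)$.
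\item[(b)] For every $\eta > 0$ there is a full-support policy $\pi'$ such that $J + \frac{1}{\eta}\Phi$ is not convex, where $\Phi(\pi) := H\,\E_{d^{\pi'}}\ip{\pi}{\log\pi}$.
\end{enumerate}
\end{proposition}

Thus the largest step-size for which the direct surrogate is always a lower bound lies between $1/\beta$ and $14/\beta$. Part (b) shows that assumption (i) of~\cite[Prop.~3]{vaswani2023} cannot be ensured by taking $\eta$ small. Part (a) also shows that the step-size $(1-\gamma)^3/(2\gamma|\cA|)$ of~\cite{vaswani2022,vaswani2023} is invalid for small $\gamma$. At $\gamma = 0.01$ and $|\cA| = 2$ it exceeds $24$, whereas (a) requires $\eta \leq 19.8$.

\subsection{Decision-aware actor-critic with a barrier}
\label{sec:ac}

Fix a full-support reference policy $u$ and a constant $C \geq 1$ such that $\sigma(a|s) \leq C\, u(a|s)$ for all $\sigma \in \Pi$ and all $(s,a)$. The uniform policy always gives $C = |\cA|$. For an exploration level $\tau$, put
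\[
\eps := \tau/H, \qquad \Lambda := \log(1/\eps), \qquad \Pi_\eps := \{(1-\eps)\sigma + \eps u : \sigma \in \Pi\}.
\]
We call $\tau$ \emph{admissible} if $0 < \tau \leq 1/4$ and $\tau\Lambda \leq 1/4$. In that case $\Lambda \geq 1$. As in~\cite{sherman2025a}, the actor works in $\Pi_\eps$.

Let $\lambda \in \{0,\tau\}$. For $\pi \in \Pi_\eps$, define the barrier reward
\[
b^\pi(s) := \lambda \sum_a u(a|s) \log\frac{\pi(a|s)}{\eps\, u(a|s)} \in [0, \lambda\Lambda],
\]
where the upper bound is Jensen's inequality. Let $V^\pi_\lambda$ be the value of $\pi$ for the reward $r + b^\pi$, and set $Q^\pi_\lambda := r + \gamma P V_\lambda^\pi$ and $J_\lambda(\pi) := \E_\rho V^\pi_\lambda$. For $\lambda = 0$ these are the usual quantities.

At iteration $t$, the critic supplies an arbitrary real-valued estimate $\hat Q_t$ of $Q_\lambda^{\pi_t}$. We add the derivative of the barrier, which is known, to both:
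\[
q_t := Q_\lambda^{\pi_t} + \lambda u/\pi_t, \qquad \hat q_t := \hat Q_t + \lambda u/\pi_t .
\]
The corresponding advantages are $A_t := q_t - \ip{q_t}{\pi_t}$ and $\hat A_t := \hat q_t - \ip{\hat q_t}{\pi_t}$, and the error is $\delta_t := A_t - \hat A_t$. Write $\E_t$ for the expectation over $s \sim d^{\pi_t}$ and $a \sim \pi_t(\cdot|s)$. For $\eta, c > 0$ and $1/\zeta := 1/\eta + 1/c$, the actor objective $\ell_t$ and the critic loss $\cL_t$ are
\begin{align*}
\text{direct:}\quad & \ell_t(\pi) := \E_t\Big[\ip{\hat q_t}{\pi - \pi_t} - \tfrac{1}{\zeta}\KL(\pi\|\pi_t)\Big],
& \cL_t &:= \tfrac1c\, \E_t \log \ip{\pi_t}{e^{-c\delta_t}}, \\
\text{softmax:}\quad & \ell_t(\pi) := \E_t\Big[\big(\hat A_t + \tfrac1\zeta\big)\log\tfrac{\pi}{\pi_t}\Big],
& \cL_t &:= \tfrac1c\, \E_t\big[(1 - c\delta_t)\log(1 - c\delta_t)\big].
\end{align*}
The softmax loss is $+\infty$ if $1 - c\delta_t < 0$ with positive probability. For $\lambda = 0$, these are the objectives of~\cite[Props.~4 and~6]{vaswani2023}. Algorithm~\ref{alg:ac} is then their algorithm, run on the class $\Pi_\eps$.

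\begin{algorithm}[h]
\caption{Decision-aware actor-critic with an optional barrier}
\label{alg:ac}
\textbf{Input}: representation, $\sigma_0 \in \Pi$, $T$, $\eta$, $c$, $\tau$, $\lambda \in \{0,\tau\}$\;
\For{$t \leftarrow 0$ \KwTo $T-1$}{
Run the policy $\pi_t = (1-\eps)\sigma_t + \eps u$\;
Critic: fit $\hat Q_t$ by approximately minimizing $\cL_t$\;
Actor: choose $\sigma_{t+1} \in \Pi$ so that $\pi_{t+1}$ approximately maximizes $\ell_t$ over $\Pi_\eps$\;
}
Return $\sigma_T$\;
\end{algorithm}

\begin{proposition}
\label{prop:joint}
For every $c > 0$ and every critic, the inequality
\begin{equation}
J_\lambda(\pi) - J_\lambda(\pi_t) \geq H\,[\ell_t(\pi) - \cL_t] \tag{I}\label{eq:I}
\end{equation}
holds in each of the following cases:
\begin{enumerate}
\item[(a)] the direct representation, $\lambda = 0$, $\eta \leq 1/\beta$, and arbitrary policies $\pi, \pi_t$;
\item[(b)] either representation, admissible $\tau$, $\lambda \in \{0,\tau\}$, $\eta \leq 1/(13H)$, and $\pi,\pi_t \in \Pi_\eps$.
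\end{enumerate}
\end{proposition}

\section{Theoretical Guarantees}
\label{sec:theory}

We treat stationarity in Section~\ref{sec:stationary} and best-in-class convergence in Section~\ref{sec:global}. The proofs are in Appendix~\ref{app:theory}. The actor error is $e_t := \max_\pi \ell_t(\pi) - \ell_t(\pi_{t+1})$, where the maximum is over the actor's class. It includes optimization and sampling error. The Polyak--\L{}ojasiewicz assumption (ii) of~\cite[Prop.~3]{vaswani2023} serves only to bound $e_t$, so we keep $e_t$ explicit. Bounds written without an expectation hold on every run.

\subsection{Convergence to a stationary point}
\label{sec:stationary}

We first remove the convexity assumption from the theorem of~\cite{vaswani2023}. As in their proof, the reference mirror ascent step has step-size $\zeta/2$.

\begin{proposition}
\label{prop:step}
Use the direct representation with $\lambda = 0$, $c > 0$ and $\eta \leq 1/\beta$. Let the actor work in $\Pi$ itself, which need not be convex. If $\bar\pi_{t+1}$ maximizes $\E_t[\ip{\hat q_t}{\pi - \pi_t} - \frac{2}{\zeta}\KL(\pi\|\pi_t)]$ over $\Pi$, then
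\[
\frac1T\sum_{t<T} \frac{\E_t \KL(\bar\pi_{t+1}\|\pi_t)}{\zeta^2} \leq \frac{1}{\zeta T}\Big[\frac{J^* - J(\pi_0)}{H} + \sum_{t<T}(\cL_t + e_t)\Big].
\]
\end{proposition}

With $c = \eta = 1/\beta$, the factor $1/\zeta$ is at most $8H$, in place of $4\gamma|\cA|H^3$. The left-hand side is still a weak certificate. In a bandit problem it tends to zero as $\pi_t$ concentrates on the worst arm. The next result controls the gap $G$, which has no such defect.

\begin{proposition}
\label{prop:stationary}
Let $\Pi$ be convex, $\tau$ admissible, $c > 0$ and $\eta \leq 1/(13H)$. Define
\[
\alpha := \frac{\zeta\,\tau^k}{3C}, \qquad \text{where } k = 1 \text{ if } \lambda = \tau \text{ and } k = 2 \text{ if } \lambda = 0 .
\]
For either representation and any critic, Algorithm~\ref{alg:ac} satisfies
\[
\frac1T\sum_{t<T} G(\sigma_t) \leq \underbrace{\frac{2H}{\alpha T}}_{\text{Term (i)}} + \underbrace{\frac{H}{\alpha T}\sum_{t<T}(2\cL_t + e_t)}_{\text{Term (ii)}} + \underbrace{8\tau\Lambda H^2}_{\text{Term (iii)}} .
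\]
\end{proposition}

Term (i) is the optimization term. Term (ii) contains the same two errors as the bound of~\cite{vaswani2023}. Term (iii) is the bias caused by exploration and by the barrier. No term depends on the number of states.

The proof compares the actor with a step of length $\alpha$ towards the policy that attains $G(\sigma_t)$, as in conservative policy iteration (CPI)~\cite{kakade2002}. If $X$ is the average $\chi^2$ divergence of that policy from $\pi_t$, the step costs $O(\alpha^2 X/\zeta)$, and $X$ can be as large as $C/\eps$. The barrier adds a gain of $\alpha\lambda X/C$ in the same direction, which cancels this cost. A log-barrier was used for a related purpose by Agarwal et al.~\cite[Sec.~5.2]{agarwal2021} for tabular softmax policies. Finally, the critic loss is asymmetric, and inequality~\eqref{eq:I} uses it only to rule out gains that are illusory. To rule out gains that the critic hides, we apply the same inequality to the step reflected about $\pi_t$.

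\subsection{Convergence to the best policy in the class}
\label{sec:global}

\begin{proposition}
\label{prop:global}
In the setting of Proposition~\ref{prop:stationary}, suppose that $\Pi$ satisfies VGD and that $\E[2\cL_t + e_t] \leq \xi$ for all $t$. Then
\[
J^* - \E J(\sigma_T) \leq H e^{-\alpha T/\nu} + \frac{\nu H \xi}{\alpha} + 12\,\nu\tau\Lambda H^2 + \evgd .
\]
\end{proposition}

The guarantee is for the last iterate and the unregularized return, and the output $\sigma_T$ belongs to $\Pi$. It needs neither closure of $\Pi$ under the update nor realizability. When closure does hold, geometric rates are available with growing step-sizes~\cite{xiao2022,alfano2023}, and we do not improve on those.

\section{Instantiating the generic bounds}
\label{sec:inst}

We now choose the parameters (Section~\ref{sec:rates}) and examine the dependence on the critic loss (Section~\ref{sec:bandit}).

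\subsection{Convergence rates}
\label{sec:rates}

\begin{corollary}
\label{cor:rates}
Let $\Pi$ be convex, $T \geq 2$, $\eta = c = 1/(13H)$ and $\E[2\cL_t + e_t] \leq \xi$ for all $t$. With $\tau$ chosen as in Appendix~\ref{app:inst}, the following hold for either representation, where $\tilde O$ hides powers of $\log(HT)$.
\begin{enumerate}
\item[(a)] The average gap $\frac1T\sum_{t<T}\E G(\sigma_t)$ is $\tilde O\big(H^2 [C(1/T + \xi)]^{1/2}\big)$ if $\lambda = \tau$, and $\tilde O\big(H^2 [C(1/T + \xi)]^{1/3}\big)$ if $\lambda = 0$.
\item[(b)] Under VGD,
\[
J^* - \E J(\sigma_T) \leq \evgd +
\begin{cases}
\tilde O\big(\nu^2 C H^3/T + \nu H^2 (C\xi)^{1/2}\big) & \text{if } \lambda = \tau, \\[2pt]
\tilde O\big(\nu^{3/2} C^{1/2} H^{5/2}/\sqrt{T} + \nu H^2 (C\xi)^{1/3}\big) & \text{if } \lambda = 0 .
\end{cases}
\]
\end{enumerate}
\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{llll}
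\toprule
Method & Optimization term & Error term & Best accuracy \\
\midrule
Entropy PMD~\cite[Thm.~1]{sherman2025a} & $\nu^2|\cA|^{3/2}H^3\,T^{-2/7}$ & $T^{4/7}\xi^{1/2}$ & $\xi^{1/6}$ \\
Euclidean PMD~\cite[Thm.~1]{sherman2025a} & $\nu^2|\cA|^{3/2}H^3\,T^{-2/3}$ & $T^{1/6}\xi^{1/2}$ & $\xi^{2/5}$ \\
Steepest descent~\cite{sherman2025b} & $\nu^2|\cA|H^4\,T^{-2/3}$ & $T^{1/6}\xi^{1/2}$ & $\xi^{2/5}$ \\
\midrule
Algorithm~\ref{alg:ac}, $\lambda = 0$ & $\nu^{3/2}|\cA|^{1/2}H^{5/2}\,T^{-1/2}$ & $\xi^{1/3}$ & $\xi^{1/3}$ \\
Algorithm~\ref{alg:ac}, $\lambda = \tau$ & $\nu^2|\cA|H^3\,T^{-1}$ & $\xi^{1/2}$ & $\xi^{1/2}$ \\
\bottomrule
\end{tabular}
\caption{Best-in-class bounds for convex VGD classes, omitting logarithms and $\evgd$. The last two columns show only the dependence on $T$ and on each method's oracle error $\xi$. The last column optimizes over $T$.}
\label{tab:rates}
\end{table}

Table~\ref{tab:rates} compares these rates with earlier ones. With $\lambda = 0$, uniform $u$ and the direct representation, the actor update is the entropy PMD update of~\cite{sherman2025a}. Their error conditions imply ours. Indeed, $\E_t\|\hat Q_t - Q^{\pi_t}\|_2^2 \leq \eps_{\mathrm{crit}}$ gives $\cL_t \leq c\,\eps_{\mathrm{crit}}/4$ by Hoeffding's lemma, and their first-order condition on the actor gives $e_t \leq \eps_{\mathrm{act}}/H$ by concavity. The fourth row therefore improves the first for the same method under the same assumptions.

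CPI attains $O(1/T)$ under VGD with no factor $|\cA|$, but it stores a mixture of $T$ actors. The variant of CPI in~\cite{sherman2025b} that stores a bounded number of actors has the rate $T^{-2/3}$, with an error term that grows with $T$. Algorithm~\ref{alg:ac} stores two actors and matches the dependence of CPI on $T$ up to logarithms.

\subsection{Dependence on the critic loss}
\label{sec:bandit}

\begin{proposition}
\label{prop:bandit}
Consider a one-state MDP with $|\cA| \geq 2$, let $\Pi$ be the simplex, and fix $c, L > 0$ and $T \geq 1$. Take any deterministic method that chooses $\pi_0,\dots,\pi_{T-1}$ and learns about the rewards only through the critic. There are rewards and critics whose direct losses satisfy $\frac1T\sum_{t<T}\cL_t \leq L$, and for which
\[
\frac1T\sum_{t<T} G(\pi_t) \geq \frac{H}{2}\min\Big\{1, \sqrt{2|\cA|L/c}\Big\}.
\]
For Algorithm~\ref{alg:ac} with uniform $u$ and a deterministic actor, the same bound holds for $G(\sigma_t)$.
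\end{proposition}

For $c = 1/(13H)$ and small $L$, this is of order $H^{3/2}\sqrt{|\cA|L}$. With the barrier and $e_t = 0$, Proposition~\ref{prop:stationary} gives $\tilde O(H^2\sqrt{|\cA|L})$ for large $T$. The exponents of $L$ and $|\cA|$ in this error floor are therefore optimal, and a gap of $\sqrt H$ remains.

\section{Discussion}
\label{sec:discussion}

We proved that the return is smooth with respect to the on-policy Hellinger distance, with a constant of optimal order. This removes the convexity assumption from the analysis of decision-aware actor-critic in the direct representation. It also leads to faster best-in-class rates for mirror ascent over convex classes.

Several limitations remain. We treat the direct and softmax representations with their entropic mirror maps, and not arbitrary mirror maps. Propositions~\ref{prop:stationary} and~\ref{prop:global} need a convex class. For a non-convex parameterization they apply to its convex hull, and $e_t$ then includes the loss from restricting the actor. The errors $\cL_t$ and $e_t$ are population quantities, and we do not bound the number of samples needed to make them small. We do not know whether $\tilde O(1/T)$ is possible without the barrier, or whether the factor $C$ is needed in the optimization term.

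\newpage
\appendix
\begin{center}{\LARGE\bf Supplementary material}\end{center}

\section*{Organization of the Appendix}
Appendix~\ref{app:defs} collects notation and standard facts. Appendices~\ref{app:method}, \ref{app:theory} and~\ref{app:inst} contain the proofs for Sections~\ref{sec:method}, \ref{sec:theory} and~\ref{sec:inst}. Helper lemmas follow the proofs that use them.

\section{Definitions}
\label{app:defs}

For $f : \cS \to \mathbb{R}$, write $(Pf)(s,a) := \sum_{s'}P(s'|s,a)f(s')$ and $(P^\pi f)(s) := \sum_a \pi(a|s)(Pf)(s,a)$.

\begin{itemize}
\item \textbf{[Divergences]}. With $\chi^2(p\|p') := \sum_a p_a^2/p'_a - 1$, all distributions $p,p'$ satisfy
\[
\tfrac14\|p - p'\|_1^2 \leq h^2(p,p') \leq \KL(p\|p') \leq \chi^2(p\|p').
\]
\item \textbf{[Gibbs inequality]}. For distributions $p, p'$ and any vector $f$,
\begin{equation}
\ip{p}{f} \leq \KL(p\|p') + \log\ip{p'}{e^f}. \label{eq:gibbs}
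\end{equation}
\item \textbf{[Flow identity]}. As row vectors, $d^\pi = (1-\gamma)\rho + \gamma\, d^\pi P^\pi$. Hence, for every $f$,
\begin{equation}
H\,\E_{d^\pi}[f - \gamma P^\pi f] = \E_\rho f. \label{eq:flow}
\end{equation}
\item \textbf{[Value difference]}. The Bellman equations show that $D := V^\pi - V^{\pi'}$ satisfies
\begin{equation}
D = m + \gamma P^{\pi'}D, \qquad m := \ip{Q^\pi}{\pi - \pi'}, \qquad |m| \leq \tfrac H2\|\pi - \pi'\|_1 \text{ at each state}. \label{eq:diff}
\end{equation}
\end{itemize}

\section{Proofs for Section~\ref{sec:method}}
\label{app:method}

\begin{proof}[Proof of Proposition~\ref{prop:hellinger}]
Apply Lemma~\ref{lem:potential} with $w = w' = 1/3$ and $M = 4H/3$. A constant shift of the rewards changes neither $J(\pi) - J(\pi')$ nor $\ip{Q^{\pi'}}{\pi - \pi'}$. Hence $R(\pi,\pi') \geq -4H^2\,\E_{d^{\pi'}}h^2(\pi,\pi')$. Replacing $r$ by $1 - r$ changes the sign of $R$, which gives the matching upper bound.

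It remains to obtain the constant $7\sqrt\gamma$ when $\sqrt\gamma \leq 4/7$. Let $\|\cdot\|$ be the $L^2(d^{\pi'})$ norm, and let $h(s)$ be the Hellinger distance between the policies at $s$. Take $D$ and $m$ from~\eqref{eq:diff}, and put $Z := Q^\pi - Q^{\pi'} = \gamma PD$. By~\eqref{eq:flow} and~\eqref{eq:diff}, $J(\pi) - J(\pi') = H\,\E_{d^{\pi'}}m$, so
\[
R(\pi,\pi') = H\,\E_{d^{\pi'}}\ip{Z}{\pi - \pi'}.
\]
Jensen's inequality, followed by~\eqref{eq:flow} with $f = D^2$, gives
\[
\|\gamma P^{\pi'}D\|^2 \leq \E_{d^{\pi'}}\ip{\pi'}{Z^2} \leq \gamma^2\,\E_{d^{\pi'}}P^{\pi'}(D^2) \leq \gamma\|D\|^2 .
\]
Since $|m| \leq Hh$, equation~\eqref{eq:diff} now yields $\|D\| \leq H\|h\|/(1-\sqrt\gamma)$. Write $\pi - \pi' = 2\sqrt{\pi'}(\sqrt\pi - \sqrt{\pi'}) + (\sqrt\pi - \sqrt{\pi'})^2$. By Cauchy--Schwarz and $|Z| \leq \gamma H$,
\[
|R(\pi,\pi')| \leq H\big(2\sqrt\gamma\,\|D\|\,\|h\| + \gamma H\|h\|^2\big) \leq \sqrt\gamma H^2\Big(\frac{2}{1-\sqrt\gamma} + \sqrt\gamma\Big)\|h\|^2 .
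\]
The last bracket is at most $14/3 + 4/7 < 7$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The actions are $+$ and $-$. In the initial state $s_0$, action $a$ has reward $0$ and leads to $s_a$. In $s_a$, action $-a$ has reward $1$ and leads to an absorbing state with reward $1$. Action $a$ has reward $0$ and leads to an absorbing state with reward $0$. Let $\pi(+|s_0) = (1+x)/2$ and $\pi(+|s_\pm) = (1+y_\pm)/2$, and keep all policies uniform in the absorbing states. Then
\[
J(\pi) = \tfrac{\gamma H}{4}\big[(1+x)(1-y_+) + (1-x)(1+y_-)\big].
\]

(a) Let $\pi'$ be uniform, so that $Hd^{\pi'}(s_0) = 1$ and $Hd^{\pi'}(s_\pm) = \gamma/2$. Take $y_+ = y_- = y$ and $x = \sqrt\gamma\,y$. Then $J(\pi) = \frac{\gamma H}{2}(1 - \sqrt\gamma\,y^2)$ has no linear term in $y$, so $R(\pi,\pi') = -\gamma^{3/2}Hy^2/2$. Taylor expansion gives
\[
H\,\E_{d^{\pi'}}h^2(\pi,\pi') = \gamma y^2/2 + O(y^4), \qquad H\,\E_{d^{\pi'}}\KL(\pi\|\pi') = \gamma y^2 + O(y^4).
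\]
Both claims follow by letting $y \to 0$.

(b) Let $\pi'(+|s_0) = p \in (0,1)$, with $\pi'$ uniform elsewhere, so that $Hd^{\pi'}(s_+) = \gamma p$. At the uniform policy, the Hessian of $J + \Phi/\eta$ in $(x,y_+)$ is
\[
\begin{pmatrix} 1/\eta & -\gamma H/4 \\ -\gamma H/4 & \gamma p/\eta \end{pmatrix}.
\]
Its determinant is negative when $p < \gamma H^2\eta^2/16$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:joint}]
We first prove a bound with the exact $q_t$, and then account for the critic.

\emph{Step 1: smoothness of $J_\lambda$.} We claim that in case (b),
\begin{equation}
J_\lambda(\pi) - J_\lambda(\pi_t) \geq H\,\E_t\big[\ip{q_t}{\pi - \pi_t} - 11H\,h^2(\pi,\pi_t)\big]. \label{eq:barrier}
\end{equation}
Apply Lemma~\ref{lem:potential} with $\pi' = \pi_t$, $w = b^\pi + 1/2$, $w' = b^{\pi_t} + 1/2$ and $M = 2H$. This is allowed because the barrier rewards lie in $[0,1/4]$. The function $Q'$ of the lemma differs from $Q_\lambda^{\pi_t}$ by a constant, so
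\[
J_\lambda(\pi) - J_\lambda(\pi_t) \geq H\,\E_t\big[\ip{Q_\lambda^{\pi_t}}{\pi - \pi_t} + (w - w') - 2(w-w')^2 - 6Hh^2\big].
\]
Fix a state. Since $\pi,\pi_t \geq \eps u$, we have $|\log\pi - \log\pi_t| \leq 2|\sqrt\pi - \sqrt{\pi_t}|/\sqrt{\eps u}$. Cauchy--Schwarz gives $|w - w'| \leq 2\lambda h/\sqrt\eps$, and so
\[
2(w-w')^2 \leq 8\tau Hh^2 \leq 2Hh^2 .
\]
Next, with $x := \pi/\pi_t$,
\[
w - w' = \ip{\lambda u/\pi_t}{\pi - \pi_t} - \ip{\lambda u}{x - 1 - \log x}.
\]
Here $\lambda u \leq H\eps u \leq H\pi_t\min\{1,x\}$. For $z = \sqrt x$, the bound $\log z \geq 1 - 1/z$ gives $x - 1 - \log x \leq (z-1)^2(z+2)/z$. Also $\min\{1,z^2\}(z+2)/z \leq 3$. Hence $\ip{\lambda u}{x - 1 - \log x} \leq 3Hh^2$, which proves~\eqref{eq:barrier}.

\emph{Step 2: direct representation.} By Proposition~\ref{prop:hellinger} in case (a), and by~\eqref{eq:barrier} in case (b),
\[
J_\lambda(\pi) - J_\lambda(\pi_t) \geq H\,\E_t\big[\ip{q_t}{\pi - \pi_t} - \tfrac1\eta\KL(\pi\|\pi_t)\big].
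\]
The rest is the Fenchel--Young step of~\cite{vaswani2023}. We have $\ip{q_t - \hat q_t}{\pi - \pi_t} = \ip{\delta_t}{\pi}$. By~\eqref{eq:gibbs} with $f = -c\delta_t$, every policy $\pi$ satisfies
\begin{equation}
\E_t\ip{\delta_t}{\pi} \geq -\cL_t - \tfrac1c\,\E_t\KL(\pi\|\pi_t). \label{eq:fy-direct}
\end{equation}
Combining the last two displays gives~\eqref{eq:I}.

\emph{Step 3: softmax representation.} We have $0 \leq Q_\lambda^{\pi_t} \leq 5H/4$, $0 \leq \lambda u/\pi_t \leq H$ and $\ip{\lambda u/\pi_t}{\pi_t} = \lambda \leq 1/4$. Therefore
\begin{equation}
-2H \leq A_t \leq 3H. \label{eq:adv}
\end{equation}
Since $x - 1 - \log x$ is non-negative and has mean $\KL(\pi_t\|\pi)$ under $\pi_t$,
\[
\E_t\ip{q_t}{\pi - \pi_t} = \E_t[A_t(x-1)] \geq \E_t[A_t\log x] - 2H\,\E_t\KL(\pi_t\|\pi).
\]
Together with~\eqref{eq:barrier} and $13H \leq 1/\eta$, this gives
\[
J_\lambda(\pi) - J_\lambda(\pi_t) \geq H\,\E_t\big[(A_t + \tfrac1\eta)\log x\big].
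\]
We may assume $\cL_t < \infty$. Then $\pi_t(1 - c\delta_t)$ is a distribution at each visited state. Applying~\eqref{eq:gibbs} to it shows that, for every $f : \cS\times\cA \to \mathbb{R}$,
\begin{equation}
\E_t[(1 - c\delta_t)f] \leq c\cL_t + \E_t\log\ip{\pi_t}{e^f}. \label{eq:fy-softmax}
\end{equation}
For $f = \log x$ the last term vanishes, so $\E_t[\delta_t\log x] \geq \frac1c\E_t\log x - \cL_t$. Substituting $A_t = \hat A_t + \delta_t$ gives~\eqref{eq:I}.
\end{proof}

\subsection{Helper Lemmas}

\begin{lemma}
\label{lem:scalar}
If $0 < v \leq M$, $0 < y \leq 4M$ and $p,p' \geq 0$, then
\[
p(v - y) + p'v\log(y/v) \leq 3M(\sqrt p - \sqrt{p'})^2 .
\]
\end{lemma}
\begin{proof}
If $p' = 0$, the left-hand side is at most $Mp$. Otherwise put $x = p/p'$ and $g(x) := x(v-y) + v\log(y/v)$. We must show that $g(x) \leq 3M(\sqrt x - 1)^2$. For $x > 0$, the bound $\log(xy/v) \leq xy/v - 1$ gives
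\begin{equation}
g(x) \leq v(x - 1 - \log x) \leq M(x - 1 - \log x). \label{eq:g}
\end{equation}
The function $z \mapsto 3(z-1)^2 - (z^2 - 1 - 2\log z)$ vanishes at $1$ and has derivative $2(2z-1)(z-1)/z$. It is therefore non-negative for $z \geq 1/2$, which settles the case $x \geq 1/4$.

Now let $x \in [0,1/4]$. The map $v \mapsto v\log(4M/v)$ increases on $(0,M]$, so $g(0) \leq M\log 4$. By~\eqref{eq:g}, $g(1/4) \leq M(\log 4 - 3/4)$. Since $g$ is affine, $g(x) \leq M(\log 4 - 3x)$. This is at most $3M(1-\sqrt x)^2$, because $x + (1-\sqrt x)^2 \geq 1/2 > (\log 4)/3$.
\end{proof}

\begin{lemma}
\label{lem:potential}
Let $w,w' : \cS \to (0,\infty)$ be such that $r + w$ and $r + w'$ take values in $[M/(4H),\, M/H]$. Let $V$ be the value of $\pi$ for the reward $r + w$, let $V'$ be the value of $\pi'$ for the reward $r + w'$, and put $Q' := r + \gamma PV'$. Then
\[
\E_\rho[V - V'] \geq H\,\E_{d^{\pi'}}\Big[\ip{Q'}{\pi - \pi'} + (w - w') - \frac{(w-w')^2}{w} - 3M\,h^2(\pi,\pi')\Big].
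\]
\end{lemma}
\begin{proof}
Put $Q := r + \gamma PV$. Then $V,V' \in [M/4,M]$ and $Q,Q' \in (0,M]$. Define $F := V'\log(V/V')$, so that $F \leq V - V'$.

Fix a state $s$ and let $\omega := V'(s)/V(s) \leq 4$. Apply Lemma~\ref{lem:scalar} with $v = Q'(s,a)$, $y = \omega Q(s,a)$, $p = \pi(a|s)$ and $p' = \pi'(a|s)$, and sum over $a$:
\[
\ip{\pi}{Q'} - \omega\ip{\pi}{Q} + \ip{\pi'}{Q'}\log\omega + \ip{\pi'}{Q'\log(Q/Q')} \leq 3Mh^2 .
\]
We have $\ip{\pi}{Q} = V - w$, $\ip{\pi'}{Q'} = V' - w'$ and $V'\log\omega = -F$. Substituting these,
\begin{equation}
\ip{Q'}{\pi - \pi'} + [\omega w - w' - w'\log\omega] + \ip{\pi'}{Q'\log(Q/Q')} - F \leq 3Mh^2. \label{eq:onestate}
\end{equation}
For the bracket, use $z - 1 \geq \log z$ at $z = \omega w/w'$, and then $\log z \geq 1 - 1/z$ at $z = w/w'$:
\[
\omega w - w' - w'\log\omega \geq w'\log(w/w') \geq (w - w') - (w-w')^2/w .
\]
For the third term, fix an action $a$. The ratio $Q(s,a)/Q'(s,a)$ is a convex combination of $1$ and the numbers $V(s')/V'(s')$, with weights $r(s,a)/Q'(s,a)$ and $\gamma P(s'|s,a)V'(s')/Q'(s,a)$. Concavity of the logarithm gives $Q'\log(Q/Q') \geq \gamma PF$. Hence~\eqref{eq:onestate} implies
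\[
\ip{Q'}{\pi - \pi'} + (w-w') - (w-w')^2/w - 3Mh^2 \leq F - \gamma P^{\pi'}F .
\]
Apply $H\,\E_{d^{\pi'}}$ to both sides. By~\eqref{eq:flow}, the right-hand side becomes $\E_\rho F \leq \E_\rho[V - V']$.
\end{proof}

\section{Proofs for Section~\ref{sec:theory}}
\label{app:theory}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
The objective that defines $\bar\pi_{t+1}$ is zero at $\pi_t$, so it is non-negative at $\bar\pi_{t+1}$. Equivalently, $\ell_t(\bar\pi_{t+1}) \geq \frac1\zeta\E_t\KL(\bar\pi_{t+1}\|\pi_t)$. By Proposition~\ref{prop:joint}(a) and the definition of $e_t$,
\[
\frac{J(\pi_{t+1}) - J(\pi_t)}{H} \geq \ell_t(\bar\pi_{t+1}) - e_t - \cL_t \geq \tfrac1\zeta\,\E_t\KL(\bar\pi_{t+1}\|\pi_t) - e_t - \cL_t .
\]
Sum over $t$ and divide by $\zeta T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stationary}]
Let $\tilde\sigma \in \Pi$ attain $G(\sigma_t)$. Put $\tilde\pi := (1-\eps)\tilde\sigma + \eps u$ and $X := \E_t\chi^2(\tilde\pi\|\pi_t)$. Since $\zeta \leq 1/(13H)$, we have $\alpha \leq \eps/(39C)$. Lemmas~\ref{lem:compare} and~\ref{lem:bias} then give
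\[
H\max_{\Pi_\eps}\ell_t \geq \alpha\Big[G(\sigma_t) - 7\tau\Lambda H^2 + HX\Big(\frac\lambda C - \frac{3\alpha}{\zeta}\Big)\Big] - H\cL_t .
\]
If $\lambda = \tau$, the coefficient of $X$ is zero. If $\lambda = 0$, we use $X \leq C/\eps$, which follows from $\tilde\pi \leq Cu$ and $\pi_t \geq \eps u$. The term containing $X$ is then at least $-H\tau^2/\eps = -\tau H^2$. In both cases, Proposition~\ref{prop:joint}(b) at $\pi = \pi_{t+1}$ yields
\begin{equation}
J_\lambda(\pi_{t+1}) - J_\lambda(\pi_t) \geq \alpha\big[G(\sigma_t) - 8\tau\Lambda H^2\big] - H(2\cL_t + e_t). \label{eq:progress}
\end{equation}
Sum over $t$, use $0 \leq J_\lambda \leq 2H$, and divide by $\alpha T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
By~\eqref{eq:perturb} below, $|J(\pi_t) - J(\sigma_t)| \leq \tau H$. Also $0 \leq J_\lambda(\pi_t) - J(\pi_t) \leq \tau\Lambda H$. Hence
\[
|J_\lambda(\pi_t) - J(\sigma_t)| \leq B := 2\tau\Lambda H .
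\]
Let $\Delta_t := J^* - \E J_\lambda(\pi_t)$. VGD gives $\nu\,\E G(\sigma_t) \geq \Delta_t - B - \evgd$. Taking expectations in~\eqref{eq:progress},
\[
\Delta_{t+1} \leq \Big(1 - \frac\alpha\nu\Big)\Delta_t + \frac\alpha\nu\,K, \qquad K := B + \evgd + 8\nu\tau\Lambda H^2 + \frac{\nu H\xi}{\alpha}.
\]
Since $0 < \alpha/\nu < 1$, $\Delta_0 \leq H$ and $K \geq 0$, we obtain $\Delta_T \leq He^{-\alpha T/\nu} + K$. Finally, $J^* - \E J(\sigma_T) \leq \Delta_T + B$ and $2B \leq 4\nu\tau\Lambda H^2$.
\end{proof}

\subsection{Helper Lemmas}

Both lemmas are stated in the setting of Proposition~\ref{prop:stationary}.

\begin{lemma}
\label{lem:compare}
Let $\tilde\pi \in \Pi_\eps$, $X := \E_t\chi^2(\tilde\pi\|\pi_t)$ and $0 < \alpha \leq \eps/(2C)$. For either representation,
\[
\max_{\Pi_\eps}\ell_t \geq \alpha\,\E_t\ip{q_t}{\tilde\pi - \pi_t} - \frac{3\alpha^2X}{\zeta} - \cL_t .
\]
\end{lemma}
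\begin{proof}
Let $y := \alpha(\tilde\pi/\pi_t - 1)$. Since $\tilde\pi \leq Cu$ and $\pi_t \geq \eps u$, we have $|y| \leq 1/2$. Moreover,
\[
\ip{\pi_t}{y} = 0, \qquad \E_t[y^2] = \alpha^2X, \qquad \E_t[A_ty] = \alpha\,\E_t\ip{q_t}{\tilde\pi - \pi_t}.
\]
Thus $\pi^\pm := \pi_t(1 \pm y)$ are policies, and $\pi^+ \in \Pi_\eps$ by convexity. The reflected policy $\pi^-$ need not lie in $\Pi_\eps$. We bound $\ell_t(\pi^+)$ from below.

\emph{Direct representation.} Since $\KL \leq \chi^2$, we have $\E_t\KL(\pi^\pm\|\pi_t) \leq \alpha^2X$. Inequality~\eqref{eq:fy-direct} at $\pi^-$ gives $\E_t[\delta_ty] \leq \cL_t + \alpha^2X/c$. Therefore
\[
\ell_t(\pi^+) \geq \E_t[(A_t - \delta_t)y] - \frac{\alpha^2X}{\zeta} \geq \E_t[A_ty] - \Big(\frac1\zeta + \frac1c\Big)\alpha^2X - \cL_t .
\]

\emph{Softmax representation.} Assume $\cL_t < \infty$. For $|y| \leq 1/2$,
\[
0 \leq y - \log(1+y) \leq y^2, \qquad (1+y)^{-1} \leq 1 - y + 2y^2 .
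\]
By~\eqref{eq:adv}, $A_t \leq 1/\eta$. The first pair of inequalities then gives
\[
\E_t\big[(A_t + \tfrac1\zeta)\log(1+y)\big] \geq \E_t[A_ty] - \big(\tfrac1\eta + \tfrac1\zeta\big)\alpha^2X .
\]
Apply~\eqref{eq:fy-softmax} with $f = -\log(1+y)$. Here $\E_tf \geq 0$ and $\E_t\log\ip{\pi_t}{e^f} \leq 2\alpha^2X$, so
\[
\E_t[\delta_t\log(1+y)] \leq \cL_t + 2\alpha^2X/c .
\]
The difference of the two left-hand sides is $\ell_t(\pi^+)$. The claim follows from $\frac1\eta + \frac1\zeta + \frac2c \leq \frac3\zeta$.
\end{proof}

\begin{lemma}
\label{lem:bias}
Let $\tilde\sigma$ attain $G(\sigma_t)$, $\tilde\pi := (1-\eps)\tilde\sigma + \eps u$ and $X := \E_t\chi^2(\tilde\pi\|\pi_t)$. Then
\[
H\,\E_t\ip{q_t}{\tilde\pi - \pi_t} \geq G(\sigma_t) - 7\tau\Lambda H^2 + H\lambda X/C .
\]
\end{lemma}
\begin{proof}
Write $\pi = \pi_t$ and $\sigma = \sigma_t$. At each state, $\|\pi - \sigma\|_1 \leq 2\eps$. Equation~\eqref{eq:diff} and the identity $d^\pi - d^\sigma = \gamma(d^\pi - d^\sigma)P^\pi + \gamma\, d^\sigma(P^\pi - P^\sigma)$ give
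\begin{equation}
\|Q^\pi - Q^\sigma\|_\infty \leq \|V^\pi - V^\sigma\|_\infty \leq \eps H^2 = \tau H, \qquad \|d^\pi - d^\sigma\|_1 \leq 2\eps H = 2\tau. \label{eq:perturb}
\end{equation}
In addition, $0 \leq Q^\pi_\lambda - Q^\pi \leq \tau\Lambda H$ and $|\ip{Q^\sigma}{\tilde\sigma - \sigma}| \leq H$.

Start from $G(\sigma) = H\,\E_{d^\sigma}\ip{Q^\sigma}{\tilde\sigma - \sigma}$. Replace $d^\sigma$ by $d^\pi$, then $Q^\sigma$ by $Q^\pi$, and then $Q^\pi$ by $Q^\pi_\lambda$. These replacements cost at most $2\tau H^2$, $2\tau H^2$ and $\tau\Lambda H^2$. Since $\tilde\pi - \pi = (1-\eps)(\tilde\sigma - \sigma)$ and $\eps\, G(\sigma) \leq \tau H^2$,
\[
H\,\E_t\ip{Q_\lambda^\pi}{\tilde\pi - \pi} \geq G(\sigma) - (5+\Lambda)\tau H^2 .
\]
For the remaining part of $q_t$, the bound $u \geq \tilde\pi/C$ gives, at each state,
\[
\ip{\lambda u/\pi}{\tilde\pi - \pi} = \lambda\sum_a\frac{u_a\tilde\pi_a}{\pi_a} - \lambda \geq \frac\lambda C\,\chi^2(\tilde\pi\|\pi) - \lambda .
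\]
Apply $H\,\E_t$ to this inequality and add it to the previous one. The claim follows from $H\lambda \leq \tau H^2$ and $6 + \Lambda \leq 7\Lambda$.
\end{proof}

\section{Proofs for Section~\ref{sec:inst}}
\label{app:inst}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Here $\zeta = 1/(26H)$ and $\alpha = \tau^k/(78CH)$.

(a) Take $\tau = [C(1/T + \xi)]^{1/(k+1)}$. Proposition~\ref{prop:stationary} bounds the expected average gap by $(156 + 8\Lambda)H^2\tau$.

(b) Take
\[
\tau = \max\Big\{\Big(\frac{78\,CH\nu\log T}{T}\Big)^{1/k},\ (C\xi)^{1/(k+1)}\Big\}.
\]
Then $\alpha T/\nu \geq \log T$ and $\nu H\xi/\alpha \leq 78\nu H^2\tau$. Proposition~\ref{prop:global} gives
\[
J^* - \E J(\sigma_T) \leq H/T + (78 + 12\Lambda)\nu H^2\tau + \evgd .
\]

In both parts $\tau \geq 1/T$, so $\Lambda \leq \log(HT)$, and substituting $\tau$ gives the stated rates. If this value of $\tau$ is not admissible, then $\tau\max\{1,\log(HT)\} > 1/4$. The stated bounds then hold for every policy in $\Pi$, because $G \leq H^2$ and $J^* - J \leq H$.
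\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bandit}]
Let the critic return $\hat Q_t = 0$ at every iteration, so that the iterates do not depend on the rewards. Choose an action $a^*$ such that $p_t := \pi_t(a^*)$ has average at most $1/|\cA|$ over $t < T$. Give $a^*$ the reward $g := \min\{1,\sqrt{2|\cA|L/c}\}$, and give all other actions the reward $0$.

With one state, $Q_\lambda^{\pi_t} - r$ does not depend on the action. Hence $\delta_t = r - p_tg$, with or without the barrier. Using $\log(1+z) \leq z$, and $e^{-z} \leq 1 - z + z^2/2$ for $z \geq 0$,
\[
\cL_t = p_tg + \tfrac1c\log\big(1 + p_t(e^{-cg} - 1)\big) \leq p_t\,c\,g^2/2 .
\]
The average loss is therefore at most $cg^2/(2|\cA|) \leq L$. On the other hand, $G(\pi_t) = Hg(1 - p_t)$ has average at least $Hg/2$. For Algorithm~\ref{alg:ac} with uniform $u$, we have $p_t = (1-\eps)\sigma_t(a^*) + \eps/|\cA|$. So $\sigma_t(a^*)$ also has average at most $1/|\cA|$, and the same bound holds for $G(\sigma_t)$.
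\end{proof}

\end{document}
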